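# Impossibility Theorems for Feature Attribution Without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilodeau, Jaques, Koh and Kim proved that a complete and linear feature attribution method is no better than random guessing at inferring how a model depends on a feature near an example. We remove linearity from this theorem. Every method that is complete, even up to a bounded error, and continuous in the model has a feature on which no two behaviours with the same prediction can be told apart. We determine exactly which sets of features can fail in this way. With no axiom other than continuity, an explanation made of $N$ numbers beats random guessing on at most $N$ independent questions. We also settle the case of conditional SHAP, which the earlier work left open, and we prove an impossibility result for the outputs of a learning algorithm.

## 1 Introduction

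Feature attributions are often consulted to learn what a model would do if its input were changed. A rejected applicant wants to know whether a higher income would help (*recourse*). An auditor wants to know whether a watermark moves a diagnosis (*spurious features*). Two widely used methods, SHAP [12] and Integrated Gradients [17], are *complete*: their scores add up to the prediction minus its baseline mean. They are also *linear*: a sum of one-variable functions is explained one summand at a time. Bilodeau et al. [2, Theorem 3.3] showed that under these two axioms, for any feature and any two candidate behaviours along it, no test based on the attribution improves on random guessing.

This leaves an apparent way out, which is to keep completeness and give up linearity. Conditional SHAP does so, and its analysis is left open in [2, Appendix A]. Without linearity their theorem is indeed false. A method with $p$ scores can report finite differences for the first $p-1$ features and use the last score to complete the sum. One might hope that a nonlinear encoding could serve the last feature too, since the direction of recourse is a single bit.

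In this work, we show that no continuous encoding can. Every continuous complete method has a *blind* feature, meaning one for which the conclusion of [2] holds for all pairs of behaviours with a given prediction. More generally, a blind feature lies in every set of features that the method treats as self-contained (Theorem 3.4). The theorem of [2] is the case of a one-element set. There is no other restriction on which features are blind (Proposition 4.1). Completeness itself can be weakened to the requirement that the attribution separate just two values of the prediction minus its baseline mean.

The obstruction is topological, so it also reaches methods that are not complete (Theorem 3.6). For example, a continuous method with $N$ outputs can determine the direction of recourse for at most $N$ choices of feature and step size. This covers the gradient, SmoothGrad and LIME.

We then treat two cases outside the theory of [2]. For conditional SHAP we characterize the blind features for every baseline (Theorem 3.9). All features are blind when the baseline has a density, yet some discrete baselines leave only one blind. For learning algorithms, we show that the indistinguishable models can both be outputs of training (Theorem 3.10).

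## 2 Problem Framework

### 2.1 Counterfactual Model Behaviour

We use the framework of [2]. Fix a feature space $\mathcal X\subseteq\mathbb R^p$, an example $x\in\mathcal X$, a baseline distribution $\mu$ on $\mathcal X$, and a radius $\delta>0$. The model class $\mathcal F$ consists of $\mu$-integrable functions $\mathcal X\to\mathbb R$. Vector outputs are treated in Remark A.2.

The *window* of feature $j$ is $W_j=[x_j-\delta,x_j+\delta]$. We assume that the segment $I_j=\{x+se_j:|s|\le\delta\}$ lies in $\mathcal X$. A *behaviour* is a function $g:W_j\to\mathbb R$, and the models that exhibit it form the set
$$\mathcal F_j(g)=\{f\in\mathcal F: f(z)=g(z_j)\text{ for all }z\in I_j\}.$$

### 2.2 Hypothesis Testing

Since $x$ and $\mu$ are fixed, we write $\Phi(f)\in\mathbb R^p$ for the attribution $\Phi(f,\mu,x)$. Where stated, we allow $N$ outputs in place of $p$.

A *test* is a pair $(\mathcal F^0,\mathcal F^1)$ of subsets of $\mathcal F$. A *decision rule* $h$ maps an attribution to the probability of rejecting $\mathcal F^0$. Its specificity and sensitivity are
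$$\mathrm{Spec}(h)=\inf_{f\in\mathcal F^0}\big[1-h(\Phi(f))\big],\qquad \mathrm{Sens}(h)=\inf_{f\in\mathcal F^1}h(\Phi(f)).$$
A constant rule, which is random guessing, has $\mathrm{Spec}+\mathrm{Sens}=1$.

Two models are *twins* for a test if one lies in $\mathcal F^0$, the other lies in $\mathcal F^1$, and they receive the same attribution $\phi$. In that case every rule satisfies
$$\mathrm{Spec}(h)\le 1-h(\phi)\le 1-\mathrm{Sens}(h).\tag{1}$$
If there are no twins, the indicator of $\Phi(\mathcal F^1)$ has $\mathrm{Spec}=\mathrm{Sens}=1$. So a test admits a rule better than random guessing exactly when it has no twins.

Given a set $\mathcal G_j$ of behaviours, we call feature $j$ **blind** if $(\mathcal F_j(g^0),\mathcal F_j(g^1))$ has twins for every $g^0,g^1\in\mathcal G_j$.

### 2.3 Notation

Let $[p]=\{1,\dots,p\}$. We write $\mu_j$ for the $j$th marginal of $\mu$, $\Delta_z$ for the point mass at $z$, and $\pi_j(u)$ for the point of $W_j$ nearest to $u\in\mathbb R$. The *gap* and the *recourse difference* of a model are
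$$G(f)=f(x)-\mathbb E_\mu f,\qquad R_{j,s}(f)=f(x+se_j)-f(x-se_j).$$
The *recourse test* at $(j,s)$ is $R_{j,s}>0$ against $R_{j,s}\le0$. Piecewise linear functions are always continuous with finitely many pieces. On $\mathbb R^p$ they are exactly the ReLU networks [1].

## 3 Impossibility Theorems

A method is complete if $\sum_j\Phi(f)_j=G(f)$ for all $f\in\mathcal F$. We need much less.

**Definition 3.1 (Weakly complete).** $\Phi$ is *weakly complete* if there are numbers $c_0\ne c_1$ such that $\Phi(f)\ne\Phi(f')$ whenever $G(f)=c_0$ and $G(f')=c_1$.

This holds if the scores sum to $G(f)$ up to a bounded error. It also holds if their sum merely has the sign of $G(f)$.

**Definition 3.2 (Continuous).** $\Phi$ is *continuous* if, for any models $f_1,\dots,f_n$ whose convex hull lies in $\mathcal F$, the map $w\mapsto\Phi(\sum_i w_if_i)$ is continuous on the probability simplex.

No modulus of continuity is required, and nothing is asked about the dependence on $x$. The condition is automatic when $\Phi(f)$ is a linear function of $f$. This is the case for marginal and conditional SHAP, Integrated Gradients, the gradient, SmoothGrad and ridge-penalized LIME, wherever they are defined. Continuity is preserved by continuous post-processing.

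**Definition 3.3 (Self-contained).** A nonempty set $S\subseteq[p]$ is *self-contained* for $\Phi$ if every model that depends only on the features in $S$ has $\Phi(f)_i=0$ for all $i\notin S$.

The set $[p]$ is self-contained for every method.

### 3.1 Assumptions on the Model

Fix a nonempty set $S\subseteq[p]$. Informally, the first assumption says that the baseline leaves the window of at least one feature in $S$.

**Assumption 1.** There is $\ell\in S$ with $\mu_\ell(W_\ell)<1$.

One of the ramps $(z_\ell-x_\ell-\delta)_+$ and $(x_\ell-\delta-z_\ell)_+$ then has positive mean under $\mu$. Call it $r(z)$. It vanishes on every segment $I_j$.

Informally, the second assumption says that the class can add up the behaviours of interest and one more neuron.

**Assumption 2.** For each $j\in S$, $\mathcal G_j$ is a nonempty set of behaviours. If $|S|\ge2$, there is a prediction $y$ such that $g(x_j)=y$ for all $j\in S$ and $g\in\mathcal G_j$. The class $\mathcal F$ contains the set $\mathcal C_S$ of all models
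$$f(z)=\sum_{j\in S}g_j(\pi_j(z_j))-(|S|-1)\,y+c\,r(z),\qquad g_j\in\mathcal G_j,\ c\in\mathbb R.\tag{2}$$

For affine behaviours, one hidden layer of $2|S|+1$ ReLUs suffices. A common prediction is needed when $|S|\ge 2$, because the complete method $(f(x),-\mathbb E_\mu f,0,\dots,0)$ separates any two behaviours that differ at $x$.

### 3.2 Main Result

**Theorem 3.4.** *Let $S$ be self-contained for $\Phi$, and let Assumptions 1 and 2 hold. Suppose that either*

*(a) $\Phi$ is weakly complete and continuous, and each $\mathcal G_j$ is convex; or*

*(b) $\Phi$ is complete and $|S|=1$.*

*Then $S$ contains a blind feature. That is, there is $j\in S$ such that for all $g^0,g^1\in\mathcal G_j$, every decision rule $h$ for the test $(\mathcal F_j(g^0),\mathcal F_j(g^1))$ satisfies*
$$\mathrm{Spec}(h)\le1-\mathrm{Sens}(h).$$

With $S=[p]$, part (a) says that **every continuous, weakly complete method has a blind feature**. The same feature fails for all pairs of behaviours, so increasing cannot be told from decreasing, nor constant from non-constant. If $\Phi$ is complete and the behaviours share a prediction, the twins also share their baseline mean. Revealing these two numbers therefore does not help.

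Part (b) contains [2, Theorem 3.3]. Suppose $\Phi$ is complete and linear and $f$ depends only on feature $j$. By linearity, each other feature receives the attribution of the zero function of one variable, which is zero by completeness. Thus $\{j\}$ is self-contained. The two assumptions of [2] imply ours with $S=\{j\}$ and $\mathcal G_j=\{g^0,g^1\}$. Part (b) is essentially their argument, and part (a) is the new content.

Familiar axioms other than linearity spread the failure to every feature.

**Corollary 3.5.** *Let $\Phi$ be weakly complete and continuous for every example and baseline. Every feature is blind in each of the following cases.*

*(i) $\Phi$ gives zero to features the model does not use, each $\mathcal G_j$ is convex, and Assumptions 1 and 2 hold for each $S=\{j\}$.*

*(ii) $\Phi$ is equivariant under permutations of the features and under affine changes of their units. The baseline is $\Delta_b$ with $|x_j-b_j|>\delta$ for all $j$. The models are all piecewise linear functions on $\mathbb R^p$, and $\mathcal G_j$ consists of all piecewise linear behaviours with $g(x_j)=y$.*

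### 3.3 Proof Sketch of Theorem 3.4

Say that a convex set $\mathcal C\subseteq\mathcal F$ *shatters* the tests $(\mathcal F^0_k,\mathcal F^1_k)$, $k\in[m]$, if two conditions hold:

- each set $\mathcal C\cap\mathcal F^b_k$ is convex;
- for every $b\in\{0,1\}^m$, some model in $\mathcal C$ lies in $\bigcap_k\mathcal F_k^{b_k}$.

The technical result behind the main theorem uses no attribution axiom.

**Theorem 3.6.** *Let $\mathcal C$ shatter $m$ tests. Let $\Phi$ be continuous, with $\Phi(\mathcal C)$ contained in an affine space of dimension $N<m$. Then a single pair of models in $\mathcal C$ are twins for at least $m-N$ of the tests. Consequently:*

*(i) at most $N$ of the tests admit a rule better than random guessing;*

*(ii) for any rules $h_1,\dots,h_m$, there is a model in $\mathcal C$ on which the expected number of wrong answers is at least $(m-N)/2$.*

To prove it, we fill a cube with mixtures of $2^m$ models, so that opposite faces satisfy opposite hypotheses. The Borsuk–Ulam theorem then gives antipodal points that have the same attribution and lie on at least $m-N$ pairs of opposite faces.

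For Theorem 3.4(a), suppose each feature in $S$ has a test without twins. Weak completeness supplies one more such test, about the gap. These $|S|+1$ tests are shattered by $\mathcal C_S$, on which the attribution has only $|S|$ nonzero coordinates. This contradicts Theorem 3.6. Full proofs are in Appendix A.

### 3.4 Results for End-Tasks of Interest

We now drop completeness as well. In this subsection $\mathcal X=\mathbb R^p$. Let $\mathcal U$ be either the space of compactly supported smooth functions or the space of compactly supported piecewise linear functions.

**Corollary 3.7 (Recourse).** *Let $\Phi:\mathcal F\to\mathbb R^N$ be continuous, and let $f^*$ be a model with $f^*+\mathcal U\subseteq\mathcal F$. Fix a closed set $D$ and a family of pairwise disjoint compact sets that avoid $D$. All but at most $N$ sets $K$ in the family have the following property. For any $u^0,u^1\in\mathcal U$, there are models $f^0,f^1$ such that*
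$$\Phi(f^0)=\Phi(f^1),\qquad f^b=f^*+u^b\text{ on }K,\qquad f^b=f^*\text{ on }D\qquad(b=0,1).$$
*In particular, the recourse test admits a rule better than random guessing for at most $N$ pairs $(j,s)\in[p]\times(0,\infty)$.*

One may take $f^*$ to be a trained network and $D$ to contain $x$ and the training inputs. The twins then have the same prediction and training loss as $f^*$. The map $\Phi$ may also concatenate explanations from several methods at several fixed examples.

Steep models are not needed. The $L$-Lipschitz functions of $z_j$ form a convex set, which shatters the $m$ tests
$$R_{j,k\delta/m}\ge L\delta/m\quad\text{against}\quad R_{j,k\delta/m}\le-L\delta/m,\qquad k\in[m].$$
To see this, choose signs $\sigma_k$ and linearly interpolate the values $\pm\sigma_kL\delta/(2m)$ at $x_j\pm k\delta/m$, extending by constants. Theorem 3.6 therefore applies with this explicit margin.

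**Corollary 3.8 (Spurious features).** *Suppose $\mathcal U\subseteq\mathcal F$. Let $\Phi:\mathcal F\to\mathbb R^N$ be continuous and satisfy $\Phi(-f)=-\Phi(f)$ on $\mathcal U$. For every feature $j$ and every $\varepsilon>0$, there is $f\in\mathcal U$ with*
$$\Phi(f)=\Phi(0),\qquad f(x)=0,\qquad \sup_{0<s\le\delta}|f(x+se_j)|\ge\varepsilon.$$

Such a method does no better than random guessing at the spurious feature test of [2, Definition 3.8], for every feature. This includes the gradient. Its guarantee in [2, Proposition 3.5] requires a radius that depends on the model, as it does in the proof given there.

### 3.5 Conditional SHAP

Let $p\ge2$, and let $\mathcal F$ be all piecewise linear functions on $\mathbb R^p$. Let $\mathcal G_j$ be all piecewise linear behaviours with $g(x_j)=y$.

For $T\subseteq[p]$, fix a version $\kappa_T$ of the law of $X\sim\mu$ given $X_T=x_T$. We require that it be concentrated on $\{z:z_T=x_T\}$ and have a finite first moment. Thus $\kappa_\emptyset=\mu$ and $\kappa_{[p]}=\Delta_x$. With $\omega(k)=k!(p-k-1)!/p!$, conditional SHAP is
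$$\Phi(f)_i=\sum_{T\subseteq[p]\setminus\{i\}}\omega(|T|)\Big(\int f\,d\kappa_{T\cup\{i\}}-\int f\,d\kappa_T\Big).$$
For $a\in\mathbb R^p$, collecting terms gives a signed measure $\rho_a$ with $a\cdot\Phi(f)=\int f\,d\rho_a$.

**Theorem 3.9.** *Conditional SHAP has the following properties.*

*(a) Feature $j$ is blind if and only if no nonzero $\rho_a$ is concentrated on $I_j$.*

*(b) Suppose $\mu$ has a density on $\mathbb R^p$ and each $\kappa_{\{i\}}$ has a density on its hyperplane. Fix any feature $j$, model $f$, finite set $D$, and vector $\phi\in\mathbb R^p$. Then some model agrees with $f$ on $I_j\cup D$ and has attribution $\phi$. In particular, every feature is blind.*

*(c) For every $p\ge2$, there is a finitely supported baseline with $\mu_j(W_j)<1$ for all $j$ under which the attribution determines $f(x+\delta e_j)-f(x)$ for each $j<p$. Feature $p$ is then the only blind feature.*

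Part (b) confirms the expectation stated in [2, Appendix A] for baselines with densities, however dependent the features are. Part (c) shows that their theorem does not extend to conditional SHAP under their own assumptions. It also shows that a standard method attains the bound of Theorem 3.4.

### 3.6 Trained Models

Bilodeau et al. [2, Section 4] note that the learning algorithm might exclude their counterexamples. Our argument can be applied to the training labels instead of the models.

Fix $n$ distinct training inputs that include $x$ and the points $x\pm\delta e_j$, $j\in[p]$. Let $\mu$ be supported on the training inputs, with mass $w>0$ outside these $2p+1$ points. The empirical distribution qualifies when $n>2p+1$. A learning algorithm, with its random seed fixed, maps a label vector $Y\in[-2/w,2/w]^n$ to a model $A(Y)$.

**Theorem 3.10.** *Suppose that $A(Y)$ always fits every label with error less than $1/2$, that $\Phi$ is complete, and that $Y\mapsto\Phi(A(Y))$ is continuous. Then there are a feature $j$ and labels $Y$ such that*
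$$\Phi(A(Y))=\Phi(A(-Y)),\qquad R_{j,\delta}(A(Y))>1,\qquad R_{j,\delta}(A(-Y))<-1.$$

No convexity is assumed of the set of trained models. The continuity hypothesis holds for SHAP or Integrated Gradients after finitely many gradient steps on a smooth network with a smooth loss. Both hypotheses on $A$ hold for kernel ridge regression with a strictly positive definite kernel, a small enough penalty, and any continuous $\Phi$.

## 4 What Remains Possible

For any method, the self-contained sets include $[p]$ and are closed under nonempty intersection. Theorem 3.4 says that the blind features meet each of these sets. We now show that nothing more can be said.

**Proposition 4.1.** *Take $\mathcal F$ and $\mathcal G_j$ as in Section 3.5. Let $\mu$ have a finite first moment and satisfy $\mu_j(W_j)<1$ for all $j$.*

*(a) Let $\mathcal S$ be a family of nonempty subsets of $[p]$ that contains $[p]$ and is closed under nonempty intersection. Let $B\subseteq[p]$ meet every member of $\mathcal S$. Then there is a complete, continuous method for which every member of $\mathcal S$ is self-contained and the set of blind features is exactly $B$.*

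*(b) For $p\ge2$, there is a complete but discontinuous method with no blind feature.*

*(c) There is a continuous method, not weakly complete, for which every nonempty set is self-contained and no feature is blind.*

Both bounds in Theorem 3.6 are attained as well. Given $m$ recourse tests, report $N$ of the recourse differences and flip a fair coin for the other tests. This solves $N$ tests perfectly and makes $(m-N)/2$ errors in expectation. By these two measures, no continuous method improves on reporting model differences directly.

## 5 Related Literature

The closest work is [2], whose framework we use. The device of moving the baseline mean with a ramp outside the window is also theirs.

Srinivas and Fleuret [16] observed that $p$ scores cannot summarize the $p+1$ parameters of an affine model. They deduced that completeness, understood as recoverability of the output, conflicts with a property they call weak dependence. The count $p+1>p$ in our main proof is their idea, and Definition 3.1 relaxes their notion of completeness. Their result concerns the form of the attribution map. It does not produce a feature on which every test fails.

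Günther et al. [7] show that gradients, marginal SHAP, anchors and counterfactuals do not restrict the predictions of rich model classes on random samples. They treat these methods one at a time and obtain conclusions for every model. We cover all continuous methods, but in general obtain only some pair of twins. A sequel [8] proposes supplementing explanations with stability information.

Enouen and Liu [5] study conditional SHAP as a function of the example and tie its success to the absence of feature interactions. Theorem 3.9 concerns a single example and gives a condition on the baseline. Fokkema et al. [6] show that recourse can conflict with continuity in the example for a fixed model, whereas we fix the example and vary the model. Caraker et al. [3] prove a different impossibility, about stable rankings of collinear features.

Our topological tools are classical. Lemma A.1 is the construction behind the Hobby–Rice theorem [9, 14] and consensus halving [15]. The use of the Borsuk–Ulam theorem to limit continuous encoders is standard in approximation theory [4]. Adaptively chosen continuous measurements are exponentially more powerful than fixed ones [10, 18], and our results concern explanations requested in advance. To our knowledge, these tools have not previously been applied to the tests of [2].

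## 6 Conclusion

Giving up linearity does not rescue completeness. A continuous attribution with $p$ scores can answer at most $p$ independent questions, and completeness uses one of them on the gap. Further axioms determine how many features pay for this, from exactly one to all of them.

Like the main theorem of [2], our results are worst-case statements about deterministic methods. When $\Phi(f)$ is linear in $f$, the difference of two twins can be added to any model, so twins are plentiful. For nonlinear methods they may be rare, and Theorem 3.10 uses adversarial labels. How often twins arise under natural data distributions remains open.

## A Proofs for Impossibility Results

We use the Borsuk–Ulam theorem [11]: every continuous map from the sphere $S^N$ to $\mathbb R^N$ takes the same value at some pair of antipodal points.

**Lemma A.1.** *Let $m>N\ge0$, and let $\psi:[-1,1]^m\to\mathbb R^N$ be continuous. There is $t$ such that $\psi(t)=\psi(-t)$ and $|t_k|=1$ for at least $m-N$ indices $k$.*

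*Proof.* Let $\Sigma=\{a\in\mathbb R^{N+1}:\|a\|_1=m\}$. Radial projection is an odd homeomorphism from $\Sigma$ to $S^N$. For $a\in\Sigma$, put $s_0=0$ and $s_i=|a_1|+\dots+|a_i|$. Define
$$t_k(a)=\sum_{i=1}^{N+1}\operatorname{sgn}(a_i)\,\operatorname{length}\big([s_{i-1},s_i]\cap[k-1,k]\big),\qquad k\in[m].$$
The intervals $[s_{i-1},s_i]$ tile $[0,m]$, so $|t_k(a)|\le1$. The $i$th summand is continuous where $a_i\neq0$ and is at most $|a_i|$ in absolute value, so it is continuous everywhere. Also $t(-a)=-t(a)$.

If $(k-1,k)$ contains none of $s_1,\dots,s_N$, then $[k-1,k]$ lies in a single tile and $|t_k(a)|=1$. This holds for at least $m-N$ indices $k$. Now apply the Borsuk–Ulam theorem to $\psi\circ t$. ∎

### A.1 Proof of Theorem 3.6

For each $b\in\{0,1\}^m$, choose $f^{(b)}\in\mathcal C\cap\bigcap_k\mathcal F^{b_k}_k$. For $t\in[-1,1]^m$, set
$$f_t=\sum_{b\in\{0,1\}^m}\Big(\prod_{k=1}^m\frac{1+(2b_k-1)t_k}{2}\Big)f^{(b)}.$$
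The weights are nonnegative, sum to one, and are continuous in $t$. Hence $f_t\in\mathcal C$, and $t\mapsto\Phi(f_t)$ is continuous.

If $t_k=1$, only terms with $b_k=1$ have positive weight, so $f_t\in\mathcal F^1_k$ by convexity. Likewise, $t_k=-1$ gives $f_t\in\mathcal F^0_k$.

Identify the affine space with $\mathbb R^N$ and apply Lemma A.1. We obtain $t$ with $\Phi(f_t)=\Phi(f_{-t})=:\phi$ and $|t_k|=1$ for at least $m-N$ indices. The models $f_t$ and $f_{-t}$ are twins for each of those tests. Claim (i) follows from (1).

For each of those tests, the error probabilities on the two models are $h_k(\phi)$ and $1-h_k(\phi)$ in some order. The expected numbers of errors on the two models therefore sum to at least $m-N$. This gives (ii). ∎

### A.2 Proof of Theorem 3.4

We first record two facts about the models (2).

First, such a model lies in $\mathcal F_j(g_j)$ for each $j\in S$. Indeed, on $I_j$ the ramp vanishes, and the other $|S|-1$ summands each equal $y$.

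Second, the gap can be given any value without changing the $g_j$. The ramp $r$ is a difference of two models, so it is integrable and $0<\mathbb E_\mu r<\infty$. Since $r(x)=0$, the gap is an affine function of $c$ with nonzero slope $-\mathbb E_\mu r$.

*(a)* Suppose no feature in $S$ is blind. For each $j\in S$, choose $g^0_j,g^1_j\in\mathcal G_j$ such that $(\mathcal F_j(g_j^0),\mathcal F_j(g_j^1))$ has no twins. By weak completeness, the test $(\{G=c_0\},\{G=c_1\})$ has no twins either.

The set $\mathcal C_S$ is convex because each $\mathcal G_j$ is. All the hypotheses above are affine constraints, so their intersections with $\mathcal C_S$ are convex. By the two facts, every combination of hypotheses is realized in $\mathcal C_S$. Thus $\mathcal C_S$ shatters these $|S|+1$ tests.

Models in $\mathcal C_S$ depend only on the features in $S$, and $S$ is self-contained. So $\Phi(\mathcal C_S)$ lies in a subspace of dimension $|S|$. By Theorem 3.6, one of the tests has twins, a contradiction.

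*(b)* Let $S=\{j\}$ and $g^0,g^1\in\mathcal G_j$. Choose $f^b\in\mathcal C_S\cap\mathcal F_j(g^b)$ with $G(f^b)=0$. Self-containment gives $\Phi(f^b)_i=0$ for $i\ne j$. Completeness then gives $\Phi(f^b)_j=0$, so $f^0$ and $f^1$ are twins.

In both cases, the stated inequality follows from (1). ∎

**Remark A.2 (Vector outputs).** Let models have $q$ outputs and attributions lie in $\mathbb R^{p\times q}$. Suppose $\Phi$ is continuous and complete for each output, $S$ is self-contained, Assumption 1 holds, each $\mathcal G_j$ is convex, and $\mathcal F\supseteq(\mathcal C_S)^q$. Then at least $q$ of the feature–output pairs in $S\times[q]$ are blind. Otherwise, $(|S|-1)q+1$ pairs would each have a test without twins. Together with one gap test per output, this gives $|S|q+1$ tests without twins. They are shattered by $(\mathcal C_S)^q$, whose attributions lie in dimension $|S|q$, contradicting Theorem 3.6.

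### A.3 Proof of Corollary 3.5

*(i)* Every singleton is self-contained, so Theorem 3.4(a) applies to each one.

*(ii)* Equivariance means that
$$\Phi(f\circ M,\Delta_b,x)_j=\Phi(f,\Delta_{Mb},Mx)_{\sigma(j)}$$
whenever $(Mz)_{\sigma(j)}=\alpha_jz_j+\beta_j$ for a permutation $\sigma$ and nonzero numbers $\alpha_j$. Such maps preserve $\mathcal F$ and carry twins to twins.

Change units so that $b=(0,\dots,0)$ and $x=(1,\dots,1)$. The windows now have radii $\delta/|x_j-b_j|$, computed in the old units. Let $\delta'<1$ be the largest of these radii. Theorem 3.4(a) with $S=[p]$ and radius $\delta'$ gives a blind feature. All permutations fix the new $b$ and $x$, so every feature is blind at radius $\delta'$. Piecewise linear behaviours on a smaller window extend to the larger one, so every feature is also blind on its own window. ∎

## B Proofs for End-Tasks and Trained Models

### B.1 Proof of Corollary 3.7

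Let $K$ be compact, $O\supseteq K$ open, and $u\in\mathcal U$. There is $v\in\mathcal U$ that equals $u$ on $K$ and vanishes outside $O$. To construct it, take a cutoff $\chi\in\mathcal U$ with values in $[0,1]$ that equals $1$ on $K$ and $0$ outside $O$. In the smooth case, put $v=\chi u$. In the piecewise linear case, put $v=\max(-M\chi,\min(u,M\chi))$ with $M=\sup|u|$.

Suppose the property fails for $K_1,\dots,K_{N+1}$, with witnesses $u_k^0,u_k^1$. Choose pairwise disjoint open sets $O_k\supseteq K_k$ that avoid $D$. Let $v_k^b$ be the function above for $(K_k,O_k,u_k^b)$.

Consider the convex set $\mathcal C=f^*+\{u\in\mathcal U:u|_D=0\}$ and the hypotheses
$$\mathcal F_k^b=\{f\in\mathcal C:f=f^*+u_k^b\text{ on }K_k\}.$$
These hypotheses are convex, and the models $f^*+\sum_kv_k^{b_k}$ show that $\mathcal C$ shatters the tests. Theorem 3.6 gives twins for some $k$, a contradiction.

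For the last claim, take $D=\emptyset$ and the pairwise disjoint sets $\{x+se_j,x-se_j\}$. On each of them, $u^0$ and $u^1$ can be chosen to give recourse differences of opposite signs. ∎

### B.2 Proof of Corollary 3.8

Let $z^k=x+k\delta e_j/(N+1)$ for $k\in[N+1]$. Choose $u_k\in\mathcal U$ that equals $1$ at $z^k$ and vanishes at $x$ and at the other points $z^i$. Put $f_t=\varepsilon\sum_kt_ku_k$. This is the mixture of the vertex models with the weights of Section A.1, so $t\mapsto\Phi(f_t)$ is continuous.

Lemma A.1 gives $t$ with some $|t_k|=1$ and
$$\Phi(f_t)=\Phi(-f_t)=-\Phi(f_t).$$
Hence $\Phi(f_t)=0$, and $\Phi(0)=0$ by oddness. Finally, $f_t(x)=0$ and $|f_t(z^k)|=\varepsilon$. ∎

### B.3 Proof of Theorem 3.10

For $t=(t_0,\dots,t_p)\in[-1,1]^{p+1}$, define labels $Y(t)$ as follows. Give $x$ the label $0$ and $x\pm\delta e_j$ the label $\pm t_j$. Give every other training input the label
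$$\frac1w\Big(t_0-\sum_{j=1}^pt_j\big[\mu(\{x+\delta e_j\})-\mu(\{x-\delta e_j\})\big]\Big).$$
All labels lie in $[-2/w,2/w]$, the map $t\mapsto Y(t)$ is linear, and the $\mu$-mean of the labels is $t_0$. Write $f_t=A(Y(t))$. Since every fitting error is less than $1/2$,
$$|G(f_t)+t_0|<1,\qquad |R_{j,\delta}(f_t)-2t_j|<1\quad(j\in[p]).$$

Lemma A.1 with $m=p+1$ and $N=p$ gives $t$ with $\Phi(f_t)=\Phi(f_{-t})$ and some $|t_k|=1$. Replacing $t$ by $-t$ if necessary, assume $t_k=1$. If $k=0$, then $G(f_t)<0<G(f_{-t})$, which contradicts completeness. So $k\in[p]$, and the theorem holds with $j=k$ and $Y=Y(t)$. ∎

## C Proof for Conditional SHAP

Write $a(T)=\sum_{i\in T}a_i$. Then $\rho_a=\sum_T\gamma_a(T)\kappa_T$, where
$$\gamma_a(T)=\omega(|T|-1)\,a(T)-\omega(|T|)\,a([p]\setminus T)$$
and we set $\omega(-1)=\omega(p)=0$. Constant models receive zero attribution, so $\rho_a$ has total mass zero. We have $\gamma_a(\emptyset)=-a([p])/p$ and $\gamma_a([p])=a([p])/p$. If $a([p])=0$, these both vanish, and for all other $T$,
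$$\gamma_a(T)=\beta(|T|)\,a(T),\qquad\text{where }\beta(k)=\omega(k-1)+\omega(k)>0.\tag{3}$$

For a closed set $K$, let $\mathcal U_K$ be the space of piecewise linear functions with compact support in $\mathbb R^p\setminus K$. Let $V_K=\Phi(\mathcal U_K)$, a linear subspace of $\mathbb R^p$. Every continuous function with compact support in $\mathbb R^p\setminus K$ is a uniform limit of members of $\mathcal U_K$, by interpolation on fine triangulations. A finite signed measure on an open set is determined by its integrals against such functions (the Riesz representation theorem [13]). Therefore
$$a\perp V_K\quad\Longleftrightarrow\quad\rho_a\text{ is concentrated on }K.\tag{4}$$

**Proof of Theorem 3.9(a).** Suppose no nonzero $\rho_a$ is concentrated on $I_j$. By (4), every $a\perp V_{I_j}$ has $\rho_a=0$ and so is orthogonal to $\Phi(\mathcal F)$. Hence $\Phi(\mathcal F)\subseteq V_{I_j}$. Given $g^0,g^1\in\mathcal G_j$, put $f^b(z)=g^b(\pi_j(z_j))$. Choose $u\in\mathcal U_{I_j}$ with $\Phi(u)=\Phi(f^0)-\Phi(f^1)$. Then $f^0$ and $f^1+u$ are twins.

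Conversely, let $\rho_a\ne0$ be concentrated on $I_j$. Piecewise linear functions are dense in $C(W_j)$, so one of them, $g^1$, has $\int g^1(z_j)\,d\rho_a\ne0$. Adding a constant does not change this integral, so we may assume $g^1(x_j)=y$. Let $g^0\equiv y$. Then $a\cdot\Phi$ is zero on $\mathcal F_j(g^0)$ and nonzero on $\mathcal F_j(g^1)$. So there are no twins. ∎

**Proof of Theorem 3.9(b).** Let $K=I_j\cup D$. It suffices to show that $V_K=\mathbb R^p$, since we can then add to $f$ a function $u\in\mathcal U_K$ with $\Phi(u)=\phi-\Phi(f)$.

Let $a\perp V_K$. By (4), $\rho_a$ vanishes on every Borel set disjoint from $K$. For $T\subseteq[p]$, let $E_T$ be the set of points outside $K$ that agree with $x$ in exactly the coordinates $T$. Then $\kappa_{T'}(E_T)=0$ unless $T'\subseteq T$.

Since $\mu$ has a density, $\mu(E_\emptyset)=1$. So $0=\rho_a(E_\emptyset)=\gamma_a(\emptyset)$, which gives $a([p])=0$. By (3), for each $i$,
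$$0=\rho_a(E_{\{i\}})=\beta(1)\,a_i\,\kappa_{\{i\}}(E_{\{i\}}).$$
If $p\ge3$, then $E_{\{i\}}$ has full Lebesgue measure in the hyperplane $\{z_i=x_i\}$ for every $i$. Thus $\kappa_{\{i\}}(E_{\{i\}})=1$ and $a=0$. If $p=2$, the same holds for $i=j$, because $I_j$ meets that hyperplane only at $x$. Then $a_j=0$, and $a([p])=0$ gives $a=0$. In both cases $V_K=\mathbb R^p$. ∎

**Proof of Theorem 3.9(c).** Translate so that $x=0$. For small $\eta>0$, let
$$\mu=\tfrac12\Delta_0+\eta\sum_{j<p}\Delta_{\delta e_j}+\big(\tfrac12-(p-1)\eta\big)\Delta_{(2\delta,\dots,2\delta)}.$$
The last atom lies outside every window. For $T\neq\emptyset$, the measure $\kappa_T$ is the restriction of $\mu$ to $\{z_T=0\}$ divided by $m_T=\frac12+\eta\,|[p-1]\setminus T|$.

Let $a([p])=0$. Then $\gamma_a(\emptyset)=0$, so $\rho_a$ is concentrated on $\{0,\delta e_1,\dots,\delta e_{p-1}\}$. By (3), for $j<p$,
$$\frac{\rho_a(\{\delta e_j\})}{\eta}=\sum_{\emptyset\ne T\subseteq[p]\setminus\{j\}}\frac{\beta(|T|)\,a(T)}{m_T}\ \xrightarrow[\eta\to0]{}\ 2C\sum_{i\ne j}a_i=-2Ca_j,$$
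where $C=\sum_{k=1}^{p-1}\binom{p-2}{k-1}\beta(k)>0$.

The limiting map $a\mapsto(-2Ca_j)_{j<p}$ is an isomorphism from $\{a:a([p])=0\}$ onto $\mathbb R^{p-1}$. So the map $a\mapsto(\rho_a(\{\delta e_j\}))_{j<p}$ is also an isomorphism for small $\eta$. Since $\rho_a$ has total mass zero, for each $j<p$ there is $a$ with $\rho_a=\Delta_{\delta e_j}-\Delta_0$. That is,
$$a\cdot\Phi(f)=f(\delta e_j)-f(0)\quad\text{for all }f\in\mathcal F.$$
By part (a), features $1,\dots,p-1$ are not blind. Conditional SHAP is complete and continuous, so feature $p$ is blind by Theorem 3.4. ∎

## D Proof of Proposition 4.1

Write $R_i=R_{i,\delta}$. If the attribution determines whether $R_i(f)>0$, then feature $i$ is not blind, because it separates the behaviours $y\pm(z_i-x_i)$.

*(a)* Let $S_i\in\mathcal S$ be the intersection of all members of $\mathcal S$ that contain $i$. For each $i\notin B$, choose $b(i)\in B\cap S_i$. Let $\Psi$ be marginal SHAP, which is complete, is linear in $f$, and gives zero to unused features. Define
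$$\Phi_i=R_i\quad(i\notin B),\qquad \Phi_k=\Psi_k+\sum_{i\notin B:\ b(i)=k}(\Psi_i-R_i)\quad(k\in B).$$
This method is continuous. Its scores have the same sum as those of $\Psi$, so it is complete. No feature outside $B$ is blind.

Let $f$ depend only on $S\in\mathcal S$. Then $\Psi_i(f)=R_i(f)=0$ for $i\notin S$, so $\Phi(f)_i=0$ for $i\notin S\cup B$. If $k\in B\setminus S$ and $b(i)=k$, then $i\notin S$, since otherwise $k\in S_i\subseteq S$. So $\Phi(f)_k=0$ too, and $S$ is self-contained.

Finally, let $f$ depend only on a feature $k\in B$. Then $\Psi_i(f)=R_i(f)=0$ for all $i\ne k$, so $\Phi(f)_i=0$ for all $i\neq k$. Thus $\{k\}$ is self-contained, and $k$ is blind by Theorem 3.4.

*(b)* Take $\Phi_1=\sum_{i=1}^p2^i\,\mathbb 1\{R_i>0\}$ and $\Phi_2=G-\Phi_1$, with all other scores zero. This method is complete, and $\Phi_1$ determines whether $R_i>0$ for every $i$. By Theorem 3.4, it cannot be continuous.

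*(c)* Take $\Phi=(R_1,\dots,R_p)$. It is continuous, gives zero to unused features, and has no blind feature. By Theorem 3.4, it cannot be weakly complete. ∎
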